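\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\Gs}{\mathcal{G}^s}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\vv}{\mathbf{v}}

\title{Identifiability of micro total effects in summary causal graphs with latent confounding: necessary and sufficient conditions beyond the front-door criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary causal graph describes a dynamic system without specifying temporal lags, and it may contain cycles and latent confounding. A front-door criterion has been proposed as a sufficient condition for identifying the total effect of $X_{t-\gamma}$ on $Y_t$ from such a graph, and a complete result was left open. This paper gives a criterion that can be checked in polynomial time on any summary causal graph, together with a do-free formula that requires overlap of the treatment instead of a strictly positive distribution. Under overlap, the effect is identifiable at all positive lags if and only if the criterion holds. More precisely, the criterion is necessary and sufficient at each lag that is at least the size of the largest strongly connected component. It is necessary and sufficient at every lag when the three front-door conditions hold, and when all cycles are self loops. For strictly positive distributions, the same statements characterize identification that is stable under small perturbations. The paper also shows that the earlier formula and one of the earlier sufficient conditions are incorrect, and it corrects both.
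\end{abstract}

\section{Introduction}

A clinician may ask how lowering the dose of a diuretic this morning would change a patient's potassium level in three days. The quantity of interest is a total effect, $\Pr(y_t\mid do(x_{t-\gamma}))$, of one time point of a series on one time point of another. If no experiment can be run, one must first decide whether the observational distribution and the available causal knowledge determine this effect, and then find a do-free formula for it. This paper is about that identification step.

For a fully specified graph the problem is well understood. The back-door and front-door criteria give sufficient conditions \citep{Pearl1995}. The joint effect of a variable on all the others is identifiable exactly when no bidirected path joins it to one of its children \citep{Tian2002}, and hedges characterize the general case \citep{Shpitser2006}. \citet{Jahn2025} show how to decide identifiability in a fully specified time series graph from a bounded segment. In applications, however, experts often know which series influence which without knowing the lags. They can then supply only a summary causal graph (SCG), which has one vertex per series. An SCG stands for many full graphs, which may order simultaneous variables differently, and a single formula has to be correct in all of them.

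Several results address such abstractions. \citet{Eichler2010} give back-door and front-door criteria for time series without instantaneous relations. Without latent confounding, \citet{Assaad2024} give conditions for identification by adjustment in SCGs. These were shown to be complete for adjustment by \citet{Yvernes2025a} and simplified by \citet{Belciug2025}. With latent confounding, \citet{Anand2023} and \citet{Ferreira2025} study effects of whole clusters, and \citet{Yvernes2025b} determine when a single rule of the do-calculus applies in a cyclic cluster graph. The closest work is \citet{Assaad2025}, which considers effects between single time points, called micro effects, in SCGs with instantaneous relations, cycles and latent confounding. Its main theorem states that an SCG-front-door criterion is sufficient for identifiability, and it asks for a complete result.

This paper identifies the obstruction to identifiability in that setting. Apart from a condition on self loops, it is a pair of bidirected-connected sets of series \emph{with the same ancestors}, one containing $X$ and the other containing a child of $X$. If there is no such pair, the effect is given by one explicit formula in all compatible graphs, and no set of mediators has to be found (Theorem~\ref{thm:sound}). If there is one, the effect is not identifiable under treatment overlap at any lag $\gamma\ge\kappa$, where $\kappa$ is the size of the largest strongly connected component (Theorem~\ref{thm:complete}). This can happen even when the effect is identifiable in each compatible graph separately. For the SCGs that satisfy the three front-door conditions, identifiability is settled at every lag (Corollary~\ref{cor:front}).

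Section~\ref{sec:setup} fixes the terminology and states the problem. Section~\ref{sec:unsound} gives two counterexamples to the SCG-front-door theorem. Section~\ref{sec:main} presents the new criterion and its formula, Section~\ref{sec:non} proves the converse, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

\section{Preliminaries and problem setup}\label{sec:setup}

The setting is that of \citet{Assaad2025}. There is a finite set $\bb S$ of series. Each $V\in\bb S$ consists of observed micro variables $V_r$, $t_0\le r\le t_{\max}$, with a finite state space.

\begin{definition}[Dynamic causal model and its graph]
A discrete-time dynamic structural causal model (DTDSCM) sets each $V_r$ equal to a function of some other micro variables and some latent variables. The latent variables are mutually independent, and each may enter several equations. The full-time acyclic directed mixed graph (FT-ADMG) has the edge $U_{r'}\to V_r$ if $U_{r'}$ is an argument of the equation of $V_r$, and the edge $U_{r'}\bi V_r$ if their equations share a latent argument.
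\end{definition}

As usual, a function may ignore some of its arguments.

\begin{assumption}\label{ass:time}
The FT-ADMG has no directed cycle, no directed edge goes backward in time, and no edge spans more than $\gamma_{\max}\ge1$ time steps.
\end{assumption}

\begin{assumption}[Stationarity]\label{ass:stat}
The edges and the function $f^V$ defining $V_r$ are the same at all times, with arguments earlier than $t_0$ omitted.
\end{assumption}

As in \citet{Assaad2025}, stationarity restricts the mechanisms and not the law of the latent variables.

\begin{definition}[Summary causal graph]
The SCG $\Gs$ of an FT-ADMG has vertex set $\bb S$. It contains $U\to V$ (respectively $U\bi V$) if the FT-ADMG contains some edge $U_{r'}\to V_r$ (respectively $U_{r'}\bi V_r$), where $U=V$ is allowed. A DTDSCM is \emph{compatible} with $\Gs$ if it satisfies Assumptions~\ref{ass:time} and~\ref{ass:stat} and its SCG is $\Gs$.
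\end{definition}

\paragraph{SCG notions.}
For $\bb C\subseteq\bb S$, the set $\Anc(\bb C)$ consists of $\bb C$ and its ancestors in $\Gs$. A nonempty set is \emph{confounded} if any two of its members are joined by a path of bidirected edges inside it. In particular, singletons are confounded. A strongly connected component (SCC) is a maximal set of series that are all ancestors of each other.

Fix distinct series $X$ and $Y$, a lag $0\le\gamma\le\gamma_{\max}$, and a time $t$ such that $s:=t-\gamma>t_0$. ``The effect'' means $\Pr(y_t\mid do(x_s))$. If $X\notin\Anc(Y)$ it equals $\Pr(y_t)$, so assume $X\in\Anc(Y)$.

\begin{definition}[Overlap]
Let $\vv$ range over the joint values of the observed variables other than $X_s$. A distribution has \emph{overlap} if $\Pr(x'_s,\vv)>0$ whenever $\Pr(x'_s)>0$ and $\Pr(\vv)>0$. It has \emph{$\delta$-overlap}, for $\delta>0$, if $\Pr(x'_s,\vv)\ge\delta\Pr(\vv)$ for all $x'_s$ and $\vv$.
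\end{definition}

Overlap is weaker than strict positivity, since it allows deterministic relations that do not involve the treatment. Both versions pass to marginals containing $X_s$. Only interventions with $\Pr(x_s)>0$ are considered.

\begin{definition}[Identifiability in SCGs]
The effect is \emph{identifiable under overlap} if any two compatible models with the same observational distribution give the same effect whenever that distribution has overlap. It is \emph{identifiable under positivity} if this holds whenever the distribution is strictly positive.

It is \emph{stably identifiable} if, for all state spaces and all $\delta,\epsilon>0$, there is $\eta>0$ with the following property: two compatible models whose observational distributions are strictly positive, have $\delta$-overlap, and are within $\eta$ in total variation give effects within $\epsilon$.
\end{definition}

Identifiability under positivity is the notion of \citet{Assaad2025}, and each of the other two implies it. Stability excludes the situation in which arbitrarily close positive distributions come with very different effects, although the treatment probabilities are bounded away from zero.

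\begin{problem}
Characterize the identifiability of the effect by a condition on $\Gs$ that can be checked without enumerating FT-ADMGs, and give a do-free formula when the condition holds.
\end{problem}

\section{Unsoundness of the SCG-front-door theorem}\label{sec:unsound}

A set $\bb W\subseteq\bb S\setminus\{X,Y\}$ satisfies the SCG-front-door criterion \citep[Definition~7]{Assaad2025} when:
\begin{enumerate}[nosep,label=(F\arabic*)]
\item every directed path from $X$ to $Y$ meets $\bb W$;
\item no back-door path from $X$ to $\bb W$ is active;
\item $X$ blocks every back-door path from $\bb W$ to $Y$;
\item either (a) $X$ lies on no cycle, or (b) the only cycle through $X$ is a self loop and no bidirected edge joins $X$ to $\Anc(X)$, or (c) $\gamma=0$.
\end{enumerate}
Here a path has distinct vertices, and a back-door path has an arrowhead at its first vertex. The only fact about blocking used below is that a path without colliders is active given any set that it does not meet. Theorem~1 of \citet{Assaad2025} asserts that (F1)--(F4) imply identifiability under positivity, with a specific formula.

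Consider the edges $X\to W\to Y$, $X\bi Y$, $W\to W$, $Y\to Y$ and $Y\bi Y$. Add $X\bi X$ to obtain $\Gs_1$, or add $X\to X$ to obtain $\Gs_2$. These are SCG~1 and SCG~2 in Figure~1 of that paper, and $\{W\}$ satisfies (F1)--(F4) in both. From now on, sums of bits are taken modulo~$2$, a \emph{fair} bit is Bernoulli$(1/2)$, a \emph{noise} bit is Bernoulli$(1/4)$, and all latent bits are independent.

\begin{proposition}\label{prop:wrong}
Let $\gamma_{\max}=1$. In $\Gs_1$ with $\gamma=0$, the formula of \citet[Theorem~1]{Assaad2025} can differ from the effect. In $\Gs_2$ with $\gamma=1$, the effect is not identifiable under positivity.
\end{proposition}

\begin{proof}
In the first case, with $b=(x_{t-1},w_{t-1})$, the formula reads
\[
\sum_{w_t}\Big[\sum_b\Pr(w_t\mid x_t,b)\Pr(b)\Big]\Big[\sum_{b,x'_t}\Pr(y_t\mid w_t,b,x'_t)\Pr(b,x'_t)\Big].
\]
Let the $X_r$ be independent fair bits, $W_r=X_r+W_{r-1}+\varepsilon_r$ and $Y_r=W_r+W_{r-1}+\varepsilon'_r$, where $\varepsilon_r,\varepsilon'_r$ are noise bits. The distribution is strictly positive. Since $W_{t-1}$ is fair, the second bracket equals $1/2$, and so does the formula. However, $Y_t=X_t+\varepsilon_t+\varepsilon'_t$, so $\Pr(Y_t=1\mid do(X_t=0))=3/8$.

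In the second case, let $X_r=(A_r,B_r)$. For $\theta\in\{0,1\}$ and fair latent bits $L_r,M_r$, set
\[
A_r=L_r,\qquad B_r=\theta A_{r-1}+M_r,\qquad W_r=B_r+\varepsilon_r,\qquad Y_r=W_r+\theta L_{r-1}+M_r+\varepsilon'_r .
\]
Both models are compatible with $\Gs_2$. In both, all the $A_r$ and $B_r$ are independent fair bits, independent of the noise, and $Y_r=W_r+B_r+\varepsilon'_r$. They therefore have the same strictly positive distribution. Under $do(X_{t-1}=(0,0))$ one gets $Y_t=\theta L_{t-1}+\varepsilon_t+\varepsilon'_t$. This equals $1$ with probability $3/8$ if $\theta=0$ and $1/2$ if $\theta=1$.
\end{proof}

The first failure occurs because $W_{t-1}$ influences both the mediator and the outcome, yet the formula averages over it twice, independently. The second occurs because $X_{t-1}\bi Y_t\bi X_t$ connects the treatment to one of its own children.

\section{The identifiability of total effects in general SCGs}\label{sec:main}

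From now on, \emph{all series outside $\Anc(Y)$ are deleted}. This does not affect the results: a formula for the remaining series is valid in the original SCG, and a counterexample extends to it by making the deleted variables independent fair bits.

The children of $X$ other than $X$ itself are divided as follows. If $\gamma\ge1$, let $\bb S^+$ contain all of them. If $\gamma=0$, let $\bb S^+$ contain those that have a directed path to $Y$ avoiding $X$, including $Y$ if it is a child. Let $\bb S^-$ consist of $X$ and the remaining children. Thus $\bb S^-=\{X\}$ unless $\gamma=0$ and $X$ lies on a cycle of length at least two.

\begin{definition}[Tie]
A \emph{tie} is a pair $(\bb C^-,\bb C^+)$ of confounded sets of series, not necessarily disjoint, such that $\bb C^-$ meets $\bb S^-$, $\bb C^+$ meets $\bb S^+$, and $\Anc(\bb C^-)=\Anc(\bb C^+)$.
\end{definition}

\begin{definition}[No-tie criterion]\label{def:crit}
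The SCG satisfies the no-tie criterion relative to $(X_{t-\gamma},Y_t)$ if:
\begin{enumerate}[nosep]
\item it has no tie; and
\item $\gamma=0$, or there is no edge $X\to X$, or $X$ is not an endpoint of any bidirected edge (including $X\bi X$).
\end{enumerate}
\end{definition}

The criterion is the same for all $\gamma\ge1$. A bidirected path from $X$ to $\bb S^+$ gives a tie with $\bb C^-=\bb C^+$, which is the obstruction of \citet{Tian2002}. A cycle through $X$ and $C\in\bb S^+$ gives the tie $(\{X\},\{C\})$. Ties can also involve several cycles that avoid $X$. For example, the SCG with edges
\[
X\bi A'\bi A,\qquad X\to B\bi B',\qquad A\rightleftarrows B\to Y,\qquad A'\rightleftarrows B'\to Y
\]
has the tie $(\{X,A',A\},\{B,B'\})$, although none of its FT-ADMGs has a bidirected path from $X_s$ to a child.

In contrast, consider the edges $X\to W\to Y$, $X\bi Y$, $X\bi A\rightleftarrows B\to W$ and $B\bi W$. No set satisfies (F1) and (F2), and merging $A$ and $B$ into one cluster would create a bidirected path from $X$ to its child. Nevertheless there is no tie. Indeed, $\Anc(\bb C^+)$ contains $W$ but not $Y$, whereas $\Anc(\bb C^-)$ contains both or neither.

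\begin{lemma}\label{lem:poly}
The no-tie criterion can be checked in time polynomial in $|\bb S|$.
\end{lemma}

The formula uses some notions on micro vertices, all determined by the SCG. Let $\bb U=\{V_r: V\in\bb S,\ t_0\le r\le t\}$. Write $U_{r'}\preceq V_r$ if $U\in\Anc(V)$ and $r'\le r$. The equivalence classes of this preorder are called \emph{blocks}. Each block is one SCC at one time. The \emph{closure} $\cl(\bb D)$ is the set of vertices that are $\preceq$ some member of $\bb D$, and $\bb T$ is \emph{closed} if $\cl(\bb T)=\bb T$. In every compatible model, a closed set contains the parents of its members.

Call two distinct vertices $U_{r'},V_r$ \emph{linked} if $U\bi V$ is in $\Gs$. A nonempty subset of $\bb U$ is \emph{confounded} if it is connected by links inside it. The \emph{districts} of a set are its maximal confounded subsets. Different districts share no latent variable in any compatible model. Define
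\[
\bb M^-=\{U_s:U\in\bb S^-\},\qquad
\bb M^+=\{C_r:C\in\bb S^+,\ s\le r\le t\}\cup\{X_r: s<r\le t\text{ and }X\to X\text{ is in }\Gs\}.
\]
In every compatible model, $X_s$ and its children in $\bb U$ belong to $\bb M^-\cup\bb M^+$. The next lemma transfers the criterion to micro vertices.

\begin{lemma}\label{lem:micro}
Suppose that the no-tie criterion holds. If $\bb D^-,\bb D^+\subseteq\bb U$ are confounded and meet $\bb M^-$ and $\bb M^+$ respectively, then $\cl(\bb D^-)\ne\cl(\bb D^+)$. In particular, no confounded set meets both $\bb M^-$ and $\bb M^+$.
\end{lemma}

Now fix a compatible model with overlap, and write a value of $\bb U$ as $(x'_s,\vv)$. For $\bb D\subseteq\bb U$, evaluate the equation of each member of $\bb D$ with its observed arguments taken from $(x'_s,\vv)$. Let $Q[\bb D](x'_s,\vv)$ be the probability, over the latent variables, that all these equations return the values listed in $(x'_s,\vv)$. If $\bb T$ contains the parents of its members, then independence of the latent variables gives the factorization of \citet{Tian2002}:
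\begin{equation}\label{eq:fact}
\Pr\big(\bb T\text{ takes the values listed in }(x'_s,\vv)\big)=\prod_{\bb D\text{ district of }\bb T}Q[\bb D](x'_s,\vv).
\end{equation}
Suppose $\Pr(x'_s,\vv)>0$. For a closed set $\bb T$ and a sign $\sigma\in\{-,+\}$, define
\[
\rho^\sigma(\bb T)=\sum_{\substack{\bb D\text{ district of }\bb T\\ \bb D\cap\bb M^\sigma\ne\emptyset}}\log\frac{Q[\bb D](x_s,\vv)}{Q[\bb D](x'_s,\vv)},
\qquad
\rho(\bb T)=\begin{cases}\log\dfrac{\Pr(x_s\mid\vv_{\bb T})}{\Pr(x'_s\mid\vv_{\bb T})}&\text{if }X_s\in\bb T,\\[2mm]0&\text{otherwise,}\end{cases}
\]
where $\vv_{\bb T}$ is the restriction of $\vv$ to $\bb T\setminus\{X_s\}$. All these terms are finite, by overlap and \eqref{eq:fact}.

The following lemma expresses the effect as a reweighting of the observational distribution. It adapts the dual inverse probability weighting of \citet{Bhattacharya2022}, which concerns a known graph. Its proof intervenes on edges, in the sense of \citet{Shpitser2016}.

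\begin{lemma}\label{lem:weight}
Under the no-tie criterion and overlap, $\Pr(y_t\mid do(x_s))=\sum\Pr(x'_s,\vv)\exp\rho^+(\bb U)$, where the sum is over the values $(x'_s,\vv)$ of positive probability in which $Y_t=y_t$.
\end{lemma}

In a known graph, this weight is computed along a topological order. Here the order inside a block is unknown. The observable quantity $\rho$ gives only the sum $\rho^-+\rho^+$, so the two parts have to be separated. Let
\[
\mathcal F=\{\cl(\bb D):\bb D\subseteq\bb U\text{ is confounded and meets }\bb M^+\},
\qquad
n(\bb T)=\sum_{J:\ \bb T\cup J\in\mathcal F}(-1)^{|J|}.
\]
Here $\bb T$ is closed, and $J$ ranges over the sets of $\preceq$-minimal blocks of $\bb U\setminus\bb T$, including the empty set. A set of blocks is identified with its union, and $|J|$ counts its blocks.

\begin{lemma}\label{lem:mobius}
Under the no-tie criterion and overlap, $\rho^+(\bb U)=\sum_{\bb T\text{ closed}}n(\bb T)\rho(\bb T)$.
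\end{lemma}

The idea is to apply M\"obius inversion on the lattice of closed sets. The transform of $\rho^\sigma$ is supported on closures of confounded sets that meet $\bb M^\sigma$. By Lemma~\ref{lem:micro} the two supports are disjoint, so each part can be recovered from the sum. M\"obius inversion has been used before to factorize the distribution of a single mixed graph \citep{Andrews2022}.

\begin{theorem}\label{thm:sound}
Suppose that $\Gs$ satisfies the no-tie criterion relative to $(X_{t-\gamma},Y_t)$, and let $s=t-\gamma$. In every compatible model with overlap,
\begin{equation}\label{eq:main}
\Pr(y_t\mid do(x_s))=\sum_{\substack{(x'_s,\vv):\ Y_t=y_t\\ \Pr(x'_s,\vv)>0}}\Pr(x'_s,\vv)\prod_{\substack{\bb T\text{ closed}\\ X_s\in\bb T}}\left(\frac{\Pr(x_s\mid\vv_{\bb T})}{\Pr(x'_s\mid\vv_{\bb T})}\right)^{n(\bb T)}.
\end{equation}
The effect is identifiable under overlap, identifiable under positivity, and stably identifiable.
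\end{theorem}

\begin{proof}
Substituting Lemma~\ref{lem:mobius} into Lemma~\ref{lem:weight} gives \eqref{eq:main}. The closed sets and the exponents depend only on $\Gs$ and the query, so the effect is identifiable under overlap, and hence under positivity.

For stability, fix the state spaces and $\delta$. The distributions with $\delta$-overlap form a compact set. Where $\Pr(\vv)>0$, each ratio in \eqref{eq:main} is continuous in the distribution and lies in $[\delta,1/\delta]$. Each summand is therefore at most a constant times $\Pr(\vv)$, and it extends continuously by $0$ where $\Pr(\vv)=0$. The right-hand side of \eqref{eq:main} is thus continuous on a compact set, hence uniformly continuous.
\end{proof}

The proof uses neither stationarity nor the value of $\gamma_{\max}$. In general \eqref{eq:main} involves the entire past, and Section~\ref{sec:non} shows that this cannot always be avoided. A short window is enough when the children of $X$ lie in unconfounded components.

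\begin{corollary}\label{cor:window}
Suppose that the no-tie criterion holds, that $\gamma=0$ or there is no edge $X\to X$, and that no bidirected edge touches an SCC that meets $\bb S^+$. For such an SCC $\bb K$, let $\bb P_{\bb K,r}$ be the set of vertices $U_{r'}\notin\bb K_r$ such that $U$ is a parent of a member of $\bb K$ and $r-\gamma_{\max}\le r'\le r$. Then the product in \eqref{eq:main} equals
\[
\prod_{\bb K:\ \bb K\cap\bb S^+\neq\emptyset}\ \prod_{r=s}^t\frac{\Pr(\mathbf k_r\mid\mathbf p_{\bb K,r})\big|_{X_s=x_s}}{\Pr(\mathbf k_r\mid\mathbf p_{\bb K,r})\big|_{X_s=x'_s}},
\]
so only the times $s-\gamma_{\max},\dots,t$ are needed.
\end{corollary}

\begin{proof}
The members of $\bb M^+$ have no links. Hence $\mathcal F$ consists of the sets $\cl(\bb K_r)$, each of which has the single maximal block $\bb K_r$. Also $X\notin\bb K$, because there is no tie. It follows that $\sum n(\bb T)\rho(\bb T)$ is the sum of the terms $\rho(\cl(\bb K_r))-\rho(\cl(\bb K_r)\setminus\bb K_r)$. Each term is the logarithm of the ratio, between $x_s$ and $x'_s$, of the conditional probability of $\bb K_r$ given $\cl(\bb K_r)\setminus\bb K_r$. This conditioning set contains $\bb P_{\bb K,r}$ and is independent of the latent variables of $\bb K_r$. Since $\bb K_r$ is a function of those latent variables and $\bb P_{\bb K,r}$, the conditioning set can be reduced to $\bb P_{\bb K,r}$.
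\end{proof}

For example, \citet{Assaad2025} uses $\Gs_1$ to describe the effect of sedation $X$ on the next day's blood pressure $Y$, mediated by heart rate variability $W$. With $\gamma=\gamma_{\max}=1$, the corrected formula is
\begin{align*}
\Pr(y_t\mid do(x_{t-1}))=\sum{}&\Pr(y_t,w_t,w_{t-1},w_{t-2},x_t,x'_{t-1},x_{t-2})\\
&\times\frac{\Pr(w_{t-1}\mid w_{t-2},x_{t-2},x_{t-1})}{\Pr(w_{t-1}\mid w_{t-2},x_{t-2},x'_{t-1})}\cdot\frac{\Pr(w_t\mid w_{t-1},x_{t-1},x_t)}{\Pr(w_t\mid w_{t-1},x'_{t-1},x_t)},
\end{align*}
where the sum is over all displayed values except $y_t$ and $x_{t-1}$.

\section{Non-identifiability results}\label{sec:non}

Let $\kappa$ be the size of the largest SCC among the ancestors of $Y$. Three lemmas treat the ways in which the criterion can fail. The first concerns an obstruction inside one FT-ADMG, and its proof uses parity models in the manner of \citet{Shpitser2006}.

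\begin{lemma}\label{lem:hedge}
If a bidirected path joins $X$ to $\bb S^+$, or if Condition~2 of Definition~\ref{def:crit} fails, then the effect is not identifiable under positivity.
\end{lemma}

The second concerns feedback through the treatment. The same data can then be explained with the rest of the cycle placed before $X_s$ or after it.

\begin{lemma}\label{lem:cycle}
Let $C\in\bb S^+\cap\Anc(X)$, and suppose that $C\ne Y$ or $\gamma\ne1$. Then the effect is neither identifiable under overlap nor stably identifiable. If $C$ is a parent of $X$, it is not identifiable under positivity either.
\end{lemma}

The third covers the remaining ties. Two sets with the same ancestors both meet every terminal SCC of their common ancestor set. Either set can split a noisy copy of $X_s$ into shares and display one share in each of these SCCs. The data do not reveal which set did so, but only the shares produced by $\bb C^+$ respond to an intervention.

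\begin{lemma}\label{lem:tie}
Let $(\bb C^-,\bb C^+)$ be a tie of disjoint sets with $X\in\bb C^-$, and suppose that some $C\in\bb C^+\cap\bb S^+$ is not an ancestor of $X$. If $\gamma\ge\kappa$, or if $|\bb C^-|=2$ and $|\bb C^+|=1$, then the effect is neither identifiable under overlap nor stably identifiable.
\end{lemma}

For instance, Lemmas~\ref{lem:cycle} and~\ref{lem:tie} cover all five SCGs in Figure~4 of \citet{Assaad2025}, at every lag.

\begin{theorem}\label{thm:complete}
For every SCG and every lag $\gamma\ge\kappa$, the following are equivalent:
\begin{enumerate}[nosep,label=(\roman*)]
\item the no-tie criterion holds;
\item the effect is identifiable under overlap;
\item the effect is stably identifiable.
\end{enumerate}
In particular, (ii) holds for all $\gamma_{\max}\ge\gamma\ge1$ if and only if the criterion for positive lags holds, and likewise for (iii). If $\kappa=1$, then at every lag $\gamma\ge0$ the three statements are equivalent to each other and to identifiability under positivity.
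\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sound}, (i) implies all three kinds of identifiability at every lag.

Suppose that (i) fails and $\gamma\ge\kappa$. Then $\bb S^-=\{X\}$. If Condition~2 fails or a bidirected path joins $X$ to $\bb S^+$, apply Lemma~\ref{lem:hedge}. If a member of $\bb S^+$ is an ancestor of $X$, then $\gamma\ge\kappa\ge2$ and Lemma~\ref{lem:cycle} applies. Otherwise there is a tie. Its two sets are disjoint, since a common member would give a bidirected path from $X$ to $\bb S^+$. Hence Lemma~\ref{lem:tie} applies. In each case (ii) and (iii) fail. The statement about all positive lags follows because the criterion is the same for all of them.

Now let $\kappa=1$, so that $\bb S^-=\{X\}$ at every lag. Given a tie, choose a vertex of $\Anc(\bb C^-)=\Anc(\bb C^+)$ that has no other descendant in this set. It belongs to both $\bb C^-$ and $\bb C^+$, so a bidirected path joins $X$ to $\bb S^+$. Every failure of the criterion is therefore covered by Lemma~\ref{lem:hedge}.
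\end{proof}

The threshold $\kappa$ cannot be replaced by $\kappa-1$. The SCG whose only edges are $X\rightleftarrows Y$ has a tie, but its effect at lag $1$ is identified by adjusting for the variables earlier than $s$ \citep{Assaad2024}. Indeed, depending on the instantaneous edge, these variables include either all parents of $X_s$ or all parents of $Y_t$ other than $X_s$.

No threshold is needed under the front-door conditions, because they exclude every tie that does not come from a cycle through $X$.

\begin{lemma}\label{lem:front}
Suppose that some set satisfies (F1)--(F3). Then $Y\notin\Anc(X)$. If, in addition, $\gamma=0$ or $X$ lies on no cycle of length at least two, then there is no tie.
\end{lemma}

\begin{corollary}[Exact front-door theorem for SCGs]\label{cor:front}
Suppose that some set satisfies (F1)--(F3). At every lag, statements (i)--(iii) of Theorem~\ref{thm:complete} are equivalent, and they hold if and only if:
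\begin{enumerate}[nosep,label=(\alph*)]
\item $X$ lies on no cycle; or
\item the only cycle through $X$ is a self loop and no bidirected edge joins $X$ to $\Anc(Y)$; or
\item $\gamma=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In cases (a)--(c), Condition~2 holds and Lemma~\ref{lem:front} gives Condition~1, so Theorem~\ref{thm:sound} applies. Otherwise $\gamma\ge1$, and either Condition~2 fails or $X$ lies on a cycle of length at least two. In the former case, apply Lemma~\ref{lem:hedge}. In the latter, the successor $C$ of $X$ on the cycle belongs to $\bb S^+\cap\Anc(X)$. Then $(\{X\},\{C\})$ is a tie, $C\ne Y$ by Lemma~\ref{lem:front}, and Lemma~\ref{lem:cycle} applies.
\end{proof}

Thus replacing $\Anc(X)$ by $\Anc(Y)$ in (F4)(b) makes (F4) both sufficient and necessary.

Finally, the entire past may be needed even under (F1)--(F4). The SCG in the next lemma satisfies these conditions, and its effect is identifiable by Corollary~\ref{cor:front}.

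\begin{lemma}\label{lem:past}
Add $W\bi W$ to $\Gs_1$. For every $h$ with $t_0<h\le s$, there are two compatible models with strictly positive distributions that agree on the times $h,\dots,t_{\max}$ and give different effects.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

The no-tie criterion identifies micro total effects in SCGs with cycles, instantaneous relations and latent confounding. It covers the identifiable cases of the SCG-front-door criterion, corrects its formula, and weakens strict positivity to overlap. It also characterizes the SCGs in which all lagged effects of $X$ on $Y$ are identifiable under overlap, or stably identifiable.

Some questions remain open. For general SCGs, the lags $\gamma<\kappa$ are only partly settled. Under strict positivity alone, Lemma~\ref{lem:tie} and the long cycles of Lemma~\ref{lem:cycle} rule out stable identification but not unstable identification. The counterexamples of Section~\ref{sec:non} let the law of the latent variables vary over time, as Assumption~\ref{ass:stat} permits, so stronger forms of stationarity might identify more effects. Lastly, although the criterion can be checked in polynomial time, no polynomial bound is claimed for the number of factors in \eqref{eq:main}.

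\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The sets $\bb S^\pm$ are found by graph search, and Condition~2 is read off directly. For Condition~1, run the following procedure for each $U\in\bb S^-$ and $C\in\bb S^+$. Start with $\bb A=\bb S$. While $U,C\in\bb A$, let $\bb C^-$ and $\bb C^+$ be the largest confounded subsets of $\bb A$ containing $U$ and $C$ respectively, and replace $\bb A$ by $\Anc(\bb C^-)\cap\Anc(\bb C^+)$. Stop if $\bb A$ does not change.

The set $\bb A$ always contains its ancestors, so it can only shrink, and there are at most $|\bb S|$ rounds. If it stops changing, both ancestor sets equal $\bb A$ and a tie has been found. Conversely, suppose that the two sets of some tie contain $U$ and $C$ respectively. By induction, their common ancestor set stays inside $\bb A$. Then $U$ and $C$ are never removed, and the procedure finds a tie.
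\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:micro}]
Suppose that the closures are equal, and let $\bb C^\sigma$ be the set of series that occur in $\bb D^\sigma$. This set is confounded, and the series that occur in $\cl(\bb D^\sigma)$ are exactly $\Anc(\bb C^\sigma)$. Hence $\Anc(\bb C^-)=\Anc(\bb C^+)$. Since $\bb C^-$ meets $\bb S^-$ and there is no tie, $\bb C^+$ does not meet $\bb S^+$. So $\bb D^+$ contains some $X_r$ with $r>s$, the edge $X\to X$ is present, and $\gamma\ge1$. By Condition~2 the micro vertices of $X$ have no links. Thus $\bb D^+=\{X_r\}$ and $\bb D^-=\{X_s\}$, whose closures differ, a contradiction. For the last statement, take $\bb D^-=\bb D^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Modify the model so that the equations of the members of $\bb M^+$ read the constant $x_s$ in place of $X_s$. Keep all other equations, including that of $X_s$. Let $\Pr^*$ be the resulting distribution.

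Every child of $X_s$ that is an ancestor of $Y_t$ in the FT-ADMG belongs to $\bb M^+$. This is clear if $\gamma\ge1$. If $\gamma=0$, a directed path from such a child to $Y_t$ stays at time $t$ and avoids $X_t$ by acyclicity, so the series of the child is in $\bb S^+$. By induction along a topological order, each ancestor of $Y_t$ other than $X_s$ takes the same value in the modified model as under $do(x_s)$. Hence $\Pr^*(y_t)=\Pr(y_t\mid do(x_s))$.

By Lemma~\ref{lem:micro}, a confounded set that meets $\bb M^+$ avoids $\bb M^-$. It therefore does not contain $X_s$, and all its members that read $X_s$ have been modified. Consequently $\Pr^*$ satisfies \eqref{eq:fact} with $Q[\bb D](x_s,\vv)$ in place of $Q[\bb D](x'_s,\vv)$ for exactly the districts that meet $\bb M^+$. Taking $\bb T=\bb U$ gives $\Pr^*(x'_s,\vv)=\Pr(x'_s,\vv)\exp\rho^+(\bb U)$ whenever $\Pr(x'_s,\vv)>0$.

It remains to show that $\Pr^*(x'_s,\vv)>0$ implies $\Pr(x'_s,\vv)>0$. Fix a value with $\Pr^*(x'_s,\vv)>0$ and a topological order of the FT-ADMG on $\bb U$. The restriction of this value to each initial segment has positive probability under $\Pr$, by the following induction. Up to and including $X_s$, no equation has changed, so $\Pr$ and $\Pr^*$ agree. In particular, $\Pr(x'_s)>0$.

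Next let $\bb T=\bb T'\cup\{Z\}$ be a later segment, where $\Pr(x'_s,\vv_{\bb T'})>0$. By overlap and \eqref{eq:fact}, the factors of all districts of $\bb T'$ are positive at both $x_s$ and $x'_s$. Every district of $\bb T$ that does not contain $Z$ is a district of $\bb T'$. The factor of the district containing $Z$ is positive at one of $x_s,x'_s$, because $\Pr^*(x'_s,\vv_{\bb T})>0$. By \eqref{eq:fact}, one of $\Pr(x_s,\vv_{\bb T})$ and $\Pr(x'_s,\vv_{\bb T})$ is positive. By overlap, both are.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mobius}]
First, $\rho=\rho^-+\rho^+$. If a closed set does not contain $X_s$, it avoids $\bb M^-\cup\bb M^+$, and all three terms vanish. Otherwise, apply \eqref{eq:fact} at $x_s$ and at $x'_s$. No district meets both $\bb M^-$ and $\bb M^+$, and the factor of a district that meets neither does not depend on the value of $X_s$.

For a function $g$ on closed sets, define
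\[
\Delta g(\bb T)=\sum_J(-1)^{|J|}g(\bb T\setminus J),
\]
where $J$ ranges over the sets of maximal blocks of $\bb T$. The map $(\bb T,J)\mapsto(\bb T\setminus J,J)$ is a bijection onto the pairs $(\bb T',J)$ in which $\bb T'$ is closed and $J$ is a set of minimal blocks of $\bb U\setminus\bb T'$. For fixed $\bb T'\ne\bb U$, the signs $(-1)^{|J|}$ sum to zero. Therefore
\begin{equation}\label{eq:inv}
\sum_{\bb T\text{ closed}}\Delta g(\bb T)=g(\bb U),\qquad
\sum_{\bb T\in\mathcal F}\Delta g(\bb T)=\sum_{\bb T'\text{ closed}}n(\bb T')g(\bb T').
\end{equation}

Next, $\Delta\rho^\sigma(\bb T)=0$ unless some district $\bb D$ of $\bb T$ meets $\bb M^\sigma$ and has $\cl(\bb D)=\bb T$. To see this, note that the districts of $\bb T\setminus J$ are the districts of the sets $\bb D\setminus J$, as $\bb D$ ranges over the districts of $\bb T$. Thus $\rho^\sigma(\bb T\setminus J)$ is a sum, over the districts $\bb D$ of $\bb T$ that meet $\bb M^\sigma$, of terms that depend on $J$ only through $\bb D\setminus J$. If $\cl(\bb D)\ne\bb T$, then $\bb D$ misses some maximal block of $\bb T$. Adding this block to $J$ changes the sign and leaves the term of $\bb D$ unchanged. So $\bb D$ contributes zero to $\Delta\rho^\sigma(\bb T)$.

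It follows that $\Delta\rho^+(\bb T)=0$ for $\bb T\notin\mathcal F$. By Lemma~\ref{lem:micro}, it also follows that $\Delta\rho^-(\bb T)=0$ for $\bb T\in\mathcal F$. Now \eqref{eq:inv} gives
\[
\rho^+(\bb U)=\sum_{\bb T\in\mathcal F}\Delta\rho^+(\bb T)=\sum_{\bb T\in\mathcal F}\Delta\rho(\bb T)=\sum_{\bb T\text{ closed}}n(\bb T)\rho(\bb T).\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:non}}

All counterexamples are \emph{bit models}. Each micro variable is a vector of bits. Each bit is a sum of latent bits, bits of other micro variables, and previously defined bits of the same variable. The variables are padded to a common length with independent fair bits. The treatment $X_s$ has only one bit that is not padding, also written $X_s$, and $do(X_s=0)$ sets all its bits to $0$.

To \emph{wire} a bit along a directed micro path means to give each later vertex of the path a new bit that copies the preceding one. Different wires use different bits, so they may cross. A bit model is \emph{admissible} if:
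\begin{itemize}[nosep]
\item each directed or bidirected micro edge that it uses is an instance of an edge of $\Gs$ with a lag between $0$ and $\gamma_{\max}$; and
\item the directed edges of $\Gs$ that it uses at lag $0$, taken over all times together, form an acyclic graph.
\end{itemize}

\begin{property}\label{prop:real}
An admissible bit model can be written as a DTDSCM compatible with $\Gs$.
\end{property}

\begin{proof}
Take the edges used and one lag-$1$ instance of every edge of $\Gs$, together with all their time shifts. The resulting graph is time-invariant and has SCG $\Gs$. It is acyclic, since a directed cycle could use only edges of lag $0$. Give each bidirected edge a latent variable that carries the shared bits, if there are any. Give each $V_r$ a private latent variable that consists of its private bits and the constant $r$. Let $f^V$ apply the equations prescribed for time $r$ when it reads the constant $r$. This function is the same at all times.
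\end{proof}

\begin{property}\label{prop:unstable}
Suppose that two admissible bit models have the same distribution, that it has $\delta$-overlap, and that their effects differ. Then the effect is neither identifiable under overlap nor stably identifiable.
\end{property}

\begin{proof}
The first claim follows from Property~\ref{prop:real}. For the second, add a private Bernoulli$(\eta)$ term, $0<\eta<1$, to the equation of every bit. Both distributions become strictly positive. The equations are linear, so the new vector of observed bits is the old one plus an independent random vector. Each new distribution is thus a mixture of translates of the old one, and it retains $\delta$-overlap. As $\eta\to0$, the two distributions have the same limit, whereas the effects have different limits.
\end{proof}

An \emph{in-tree} is a spanning tree of $\Gs$ whose edges are directed towards $Y$. Every series is an ancestor of $Y$, so every directed path ending at $Y$ extends to an in-tree.

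\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
The first step is to choose distinct micro vertices $X_s=Z^0\bi Z^1\bi\dots\bi Z^k$, with $k\ge1$ and $X_s\to Z^k$, and a directed path from each $Z^i$, $i\ge1$, to $Y_t$ that avoids $X_s$.
\begin{itemize}
\item Let $\gamma\ge1$. Given a bidirected path from $X$ to $C\in\bb S^+$, place all its vertices after $X$ at time $t$. If instead Condition~2 fails, take $X_s\bi X_t$ or $X_s\bi U_t\bi X_t$, according as the bidirected edge at $X$ is $X\bi X$ or $X\bi U$. The paths to $Y_t$ follow one in-tree at time $t$.
\item Let $\gamma=0$, so that there is a bidirected path from $X$ to $C\in\bb S^+$. Place $C$ at time $t$, and also $Y$ if it is on the path. Place the other vertices after $X$ at time $t-1$. Choose an in-tree that contains a path $X\to C\to\dots\to Y$. The path from $C_t$ follows this tree at time $t$. The paths that start at time $t-1$ follow it at time $t-1$, except for their last edge, which has lag $1$.
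\end{itemize}
In both cases, all directed edges of lag $0$ lie in one in-tree.

Let $L_i$ be a fair bit shared by $Z^{i-1}$ and $Z^i$, and set $X_s=L_1$. For $\theta\in\{0,1\}$, put $N_1=\theta L_1$, $N_i=L_i$ for $2\le i\le k$, and $N_{k+1}=\theta X_s$. For $1\le i\le k$, give $Z^i$ the bit $N_i+N_{i+1}$. Wire these $k$ bits to $Y_t$, and give $Y_t$ an output bit equal to their sum. Finally, add a private noise bit to each of these equations, including the wires and the output, but not to that of $X_s$. Both models are admissible and have strictly positive distributions.

Without intervention $X_s=L_1$. The substitution $L_i\mapsto L_i+L_1$, $2\le i\le k$, preserves the law of the latent bits and turns the values for $\theta=1$ into those for $\theta=0$. So the two distributions agree. Under $do(X_s=0)$, the output is $\theta L_1$ plus a finite sum of noise bits. It equals $1$ with probability $1/2$ if $\theta=1$, and with a smaller probability if $\theta=0$.
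\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Take a cycle $X\to U^1\to\dots\to U^k\to X$ with distinct vertices and $U^1=C$. Let $\varepsilon$ be a noise bit. In both models, set $U^{i+1}_s=U^i_s$ for $1\le i<k$. In the first model, $U^1_s$ is fair and $X_s=U^k_s+\varepsilon$. In the second, $X_s$ is fair and $U^1_s=X_s+\varepsilon$. In both, wire the common value of the $U^i_s$ to $Y_t$ as follows.
\begin{itemize}
\item If $\gamma=0$, take a directed path from $C$ to $Y$ that avoids $X$. Follow it at time $t$ from its last vertex on the cycle.
\item If $\gamma\ge1$ and $Y$ is not on the cycle, take a shortest directed path from the cycle to $Y$. If it starts at $X$, prepend $U^k\to X$. Start at time $s$, give the first edge lag $\gamma$, and give the other edges lag $0$.
\item If $\gamma\ge1$ and $Y=U^i$ with $i\ge2$, use $U^{i-1}_s\to Y_t$.
\item If $\gamma\ge2$ and $Y=U^1$, use $U^k_s\to X_{s+1}\to Y_t$.
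\end{itemize}
The wire avoids $X_s$. In each model, the edges of lag $0$ are those of the cycle with one edge removed, together with edges of a path that never returns to the cycle. Both models are therefore admissible.

In both, the common value is fair and differs from $X_s$ by an independent noise bit. So the distributions agree and have $\delta$-overlap for some $\delta>0$. Under $do(X_s=0)$, the bit at $Y_t$ is fair in the first model and equals $\varepsilon$ in the second. Property~\ref{prop:unstable} applies.

If $C$ is a parent of $X$, take $k=1$ and add private noise to the copies along the wire. The common distribution becomes strictly positive. Under the intervention, the bit at $Y_t$ is still fair in the first model and biased in the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
Let $\bb A=\Anc(\bb C^-)=\Anc(\bb C^+)$. Let $\bb K^1,\dots,\bb K^m$ be its terminal SCCs, that is, those with no directed edge to the rest of $\bb A$. Since $\bb A$ contains its ancestors, a directed path that leaves $\bb K^j$ never returns to $\bb A$. Each $\bb K^j$ consists of ancestors of both sets, so it contains some $A^j\in\bb C^-$ and some $B^j\in\bb C^+$. The series $X$ lies in no $\bb K^j$, because $X\to C$ and $C\in\bb A\setminus\Anc(X)$.

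Call the members of $\bb C^-\cup\bb C^+$ other than $X$, the $A^j$ and the $B^j$ \emph{masks}. If $|\bb C^-|=2$ and $|\bb C^+|=1$, there are no masks. Hence $\gamma\ge\kappa$ whenever a mask exists. Place $X$ at time $s$, the masks at time $s+1$, and the $A^j$ and $B^j$ at time $t$.

\emph{Latent bits.} Choose a spanning tree of bidirected edges in each of $\bb C^-$ and $\bb C^+$, and put a fair latent bit on each tree edge. For $U\in\bb C^-\cup\bb C^+$, let $\lambda_U$ be the sum of the bits on the tree edges at $U$, plus $X_s$ if $U=C$. Then
\begin{equation}\label{eq:parity}
\sum_{U\in\bb C^-}\lambda_U=0,\qquad\sum_{U\in\bb C^+}\lambda_U=X_s .
\end{equation}
Set $X_s=\lambda_X$, and give each mask $U$ the observed bit $\lambda_U$.

\emph{Wires from the masks.} Fix a forest of directed edges that leads from each vertex of $\bb A\setminus\bigcup_j\bb K^j$ to $\bigcup_j\bb K^j$. From each mask, follow this forest at lag $0$ until some $\bb K^j$ is reached. Then follow a path inside $\bb K^j$, at lag $1$ per edge, to $A^j$ if the mask is in $\bb C^-$ and to $B^j$ if it is in $\bb C^+$. The whole path has at least one edge, and it ends no later than time $s+1+(\kappa-1)\le t$. Increase the lag of its last edge so that it ends at time $t$, and wire the mask along it. These wires lie after time $s$, so they avoid $X_s$.

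Let $\alpha_j$ be $\lambda_{A^j}$ plus the masks wired to $A^j_t$. Let $\beta_j$ be $\lambda_{B^j}$ plus the masks wired to $B^j_t$. By \eqref{eq:parity}, with or without an intervention on $X_s$,
\begin{equation}\label{eq:shares}
\sum_j\alpha_j=\lambda_X,\qquad\sum_j\beta_j=X_s .
\end{equation}

\emph{The two models.} Let $\varepsilon_1$ be a noise bit, and let $\varepsilon_j=0$ for $j\ge2$. In the first model, $A^j_t$ has the bit $\xi_j=\alpha_j+\varepsilon_j$. All other members of $\bb K^j$ copy it at time $t$, along a spanning tree of $\bb K^j$ directed away from $A^j$. In the second model, $B^j_t$ has the bit $\xi_j=\beta_j+\varepsilon_j$, and the others copy it along a spanning tree directed away from $B^j$.

In both models, fix the same in-tree. For each $j$, take its path from $A^j$ to $Y$, and wire $\xi_j$ along this path at time $t$, starting from its last vertex in $\bb K^j$. Give $Y_t$ the output bit $\sum_j\xi_j$.

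All lags used are at most $\gamma$. To check the edges of lag $0$, order the series in three groups: $\bb A\setminus\bigcup_j\bb K^j$, then $\bigcup_j\bb K^j$, then $\bb S\setminus\bb A$. No directed edge goes to an earlier group. Within the three groups, the edges of lag $0$ lie respectively in the forest, in the spanning trees of the $\bb K^j$, and in the in-tree. Both models are therefore admissible.

\emph{The distributions agree.} On a tree, the map from edge bits to vertex sums is a bijection onto the vectors with sum $0$. Hence the $\lambda_U$ with $U\in\bb C^-\setminus\{A^1\}$ are independent and fair. Given the latent bits of $\bb C^-$, which determine $X_s$, the $\lambda_U$ with $U\in\bb C^+\setminus\{B^1\}$ are also independent and fair. So $X_s$ and the masks are independent fair bits. Given their values, \eqref{eq:shares} shows that each of $(\alpha_j)_j$ and $(\beta_j)_j$ is uniform on the vectors with sum $X_s$.

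In both models, therefore, $(\xi_j)_j$ is uniform on the vectors with sum $X_s+\varepsilon_1$, given $X_s$, $\varepsilon_1$ and the masks. Apart from padding, all other observed bits are the same functions of the masks and the $\xi_j$. The two distributions agree. Given the other variables, the bit $X_s$ takes each value with probability at least $1/4$, so $\delta$-overlap holds for some $\delta>0$.

\emph{The effects differ.} Under $do(X_s=0)$, \eqref{eq:shares} shows that the output is $\lambda_X+\varepsilon_1$ in the first model and $\varepsilon_1$ in the second. It equals $1$ with probability $1/2$ and $1/4$ respectively. Property~\ref{prop:unstable} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:front}]
Let $\bb W$ satisfy (F1)--(F3). Let $\bb H$ be the set of series that have a directed path to $\bb W$ avoiding $X$, including the members of $\bb W$.

First, $\bb H\cap\Anc(X)=\emptyset$. Otherwise some series has a directed path $\pi$ to a member $W$ of $\bb W$ that avoids $X$, and also a directed path to $X$. Let $H$ be the last vertex of the latter path that lies on $\pi$. Then $X\leftarrow\dots\leftarrow H\to\dots\to W$ is a back-door path without colliders, contrary to (F2). By (F1), some member of $\bb W$ is an ancestor of $Y$. It follows that $Y\notin\Anc(X)$.

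Second, no edge $H\bi U$ has $H\in\bb H$ and $U\in\Anc(Y)\setminus\bb H$. Suppose that one does, and take a directed path from $H$ to some $W\in\bb W$ inside $\bb H$. If $U\in\Anc(X)$, then $X\leftarrow\dots\leftarrow U\bi H\to\dots\to W$ has distinct vertices by the first step, and it contradicts (F2). This includes the case $U=X$. If $U\notin\Anc(X)$, a directed path from $U$ to $Y$ avoids $X$, and it avoids $\bb H$ because $U\notin\bb H$. Then $W\leftarrow\dots\leftarrow H\bi U\to\dots\to Y$ contradicts (F3).

Now suppose that $\gamma=0$ or that $X$ lies on no cycle of length at least two. Each member of $\bb S^+$ then has a directed path to $Y$ that avoids $X$, so $\bb S^+\subseteq\bb H$ by (F1). Also $\bb S^-\subseteq\Anc(X)$. By the two steps above, a tie would satisfy $\bb C^+\subseteq\bb H$ and $\bb C^-\cap\bb H=\emptyset$. Every ancestor of $\bb H$ lies in $\bb H\cup\Anc(X)$, so $\bb C^-\subseteq\Anc(\bb C^+)$ gives $\bb C^-\subseteq\Anc(X)$. But then $\bb C^+\subseteq\Anc(\bb C^-)\subseteq\Anc(X)$, which contradicts the first step.
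\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:past}]
Use the equations from the proof of Lemma~\ref{lem:hedge} on the sequence $X_s,X_{s-1},\dots,X_h,W_h,\dots,W_s$, with the edge $X_s\to W_s$. Let the wires follow the paths $X_r\to W_r\to Y_r\to Y_{r+1}\to\dots\to Y_t$. The only bidirected edge of the sequence that the SCG does not allow is $X_h\bi W_h$. Put its latent bit $L_i$ on $X_h\bi X_{h-1}$ instead. Give $X_{h-1}$ the bit $N_i$ plus private noise, and let $W_h$ read this bit in place of $N_i$.

Both models are admissible and strictly positive. The same substitution of latent bits shows that they agree on all variables other than $X_{h-1}$. Under $do(X_s=0)$, the output is again $\theta L_1$ plus a finite sum of noise bits, so the effects differ.
\end{proof}

\end{document}
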